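\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Lava}{\textsc{Lava}}

\title{Data Values at the Sampling Scale:\\ A Limit Theorem and a Sharp Corruption Threshold for LAVA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Lava{} values a training point by its dual variable in an optimal transport problem between the training and validation sets. For the distance cost on which the method is built, the population problem does not explain these values. On clean data every $1$-Lipschitz function is an optimal dual solution, and an arbitrarily small corruption can force a solution that is far from constant.

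We show that sampling noise selects the values, and we determine how. Suppose the data have intrinsic dimension $d\ge3$ and there are $M$ validation points. \textbf{(1)} When an adversary replaces an $O(M^{-1/d})$ fraction of the training set, all values are given asymptotically, up to one constant per class, by the solution of a deterministic variational problem. \textbf{(2)} This problem is strongly concave, although each finite problem is a linear program. As $d\to\infty$, its normalized integrand tends to the Born--Infeld Lagrangian $\sqrt{1-|\nabla\varphi|^2}$. \textbf{(3)} For a single class, the largest corrupted fraction at which \Lava{} detects all points at distance $\delta$ from the clean support is $\Theta(\delta^{d-1}M^{-1/d})$. Above this order, half of the bad points can be made more valuable than almost all clean points. Enlarging the validation set therefore drives the tolerance to zero. With the squared cost, the tolerance is $\Theta(\delta^d)$ for all large $M$.
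\end{abstract}

\section{Introduction}

A data value is a score that tells a practitioner which training points to keep, discard or pay for. Most definitions, including the Shapley value \citep{gz} and the Banzhaf value \citep{wj}, refer to a particular learner and require retraining it many times. \citet{lava} removed both requirements. Their method, \Lava, solves one optimal transport problem between the training measure $\mu_t$ and a trusted validation measure $\mu_v$, and ranks the training points by their dual variables. In experiments this ranking exposes backdoors, poisons and noisy features. Their discussion leaves open how robust it is to an adversary.

The usual way to analyze such a statistic is to replace the samples by their distributions. Here that approach breaks down. For a metric cost the dual problem is
\begin{equation}\label{eq:kr}
W(\mu_t,\mu_v)=\max_{f\ 1\text{-Lipschitz}}\int f\,d(\mu_t-\mu_v).
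\end{equation}
If both measures equal the clean law $\rho$, every feasible $f$ is optimal. If $\mu_v=\rho$ and $\mu_t=(1-\eta)\rho+\eta q$, the optimizers do not depend on $\eta>0$. At the population level, a trace of corruption disturbs the values of clean points as much as a large amount does.

This picture omits the sampling error. In dimension $d\ge3$, two clean samples of size at least $M$ are at distance of order $r=M^{-1/d}$ when the smaller one has size $M$. To collect that much in \eqref{eq:kr}, the function $f$ must oscillate between neighboring sample points. Any slope that it spends on following the corruption is unavailable for these oscillations. We compute this tradeoff and obtain the following results.

\textbf{A limit for the data values.} When the corrupted fraction is $O(r)$, the values of all training points are described by one variational problem (Theorems~\ref{thm:dist} and~\ref{thm:values}). The statement holds almost surely, uniformly over adaptive corruptions and over all dual solutions. It covers the class-wise cost of \Lava, curved supports, nonuniform densities and unequal sample sizes.

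\textbf{Sampling noise as a regularizer.} The limiting problem is strongly concave with an explicit modulus, and we identify its integrand up to a normalized error $O(\log d/d)$ (Theorem~\ref{thm:shape}). It follows that the limiting values depend on the corruption with H\"older exponent exactly $1/(d-1)$ (Theorem~\ref{thm:stable}).

\textbf{Sharp thresholds for detecting bad data.} We find, up to constant factors, how much corruption the ranking tolerates, for both the distance cost and its square (Theorems~\ref{thm:detect} and~\ref{thm:square}). Only the squared cost tolerates a fixed corrupted fraction as the samples grow.

\section{Dataset Distance at the Sampling Scale}

\subsection{Data, Corruptions and Costs}

\textbf{Clean data.} A datapoint is a pair $z=(x,y)$ in $\Z=\X\times\{1,\dots,V\}$, where $\X\subset\R^D$ is compact. The features of class $y$ lie on a compact connected $d$-dimensional manifold $\K_y$, possibly with boundary, where $d\ge3$. The clean law $\rho$ has a density $p$ on $\K=\bigcup_y\K_y\times\{y\}$, bounded above and below by positive constants. Appendix~\ref{app:assume} lists the assumptions in full.

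We draw a clean training sample of size $N$ and an independent validation sample of size $M\le N$ from $\rho$. Their empirical measures are $\rho_N$ and $\mu_v$. Limits are taken as $M\to\infty$, and $r=M^{-1/d}$ throughout.

\textbf{Corruptions.} An \emph{$\eta$-corruption} replaces at most $\eta N$ training points by arbitrary points of $\Z$. It may depend on both samples. The resulting training set is $z_1,\dots,z_N$, with empirical measure $\mu_t$. Its \emph{charge} is
\[
h=(\mu_t-\rho_N)/r .
\]
For a signed measure of total mass zero we write $\|h\|=h^+(\Z)$ and $\ip fh=\int f\,dh$. A $\lambda r$-corruption has $\|h\|\le\lambda$.

\textbf{Costs.} Following \citet{amf}, \Lava{} uses the class-wise cost
\[
\C\big((x,y),(x',y')\big)=|x-x'|+c_0\,W\big(\mu_t(\cdot|y),\mu_v(\cdot|y')\big),
\]
where $c_0>0$ and $W$ is the Euclidean $1$-Wasserstein distance between feature distributions. Replacing both empirical measures by $\rho$ gives a metric $\Delta$ on $\Z$. We write $W_\Delta$ for its Wasserstein distance and $\Lip$ for the set of $1$-Lipschitz functions on $(\Z,\Delta)$.

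\subsection{The Distance Is Given by a Variational Problem}

We first measure how much sampling noise a Lipschitz function can collect when its average slope is prescribed. For $\kappa\in[1,\infty)$, let $P$ and $P'$ be independent Poisson processes on $\R^d$ with intensities $\kappa$ and $1$, and put $\zeta=\kappa^{-1}P-P'$. For $\kappa=\infty$, replace $\kappa^{-1}P$ by Lebesgue measure. Call $u$ \emph{admissible} for a cube $Q$ and a slope $g\in\R^d$ if $u=0$ outside $Q$ and $u(x)+g\cdot x$ is $1$-Lipschitz on $\R^d$. For $|g|<1$ define
\begin{equation}\label{eq:cell}
s(g)=\lim_{L\to\infty}\frac{A_L(g)}{L^d},\qquad
A_L(g)=\E\sup\big\{\ip u\zeta:\ u\text{ admissible for }[0,L]^d\text{ and }g\big\}.
\end{equation}
The limit exists, depends only on $d$, $\kappa$ and $|g|$, and extends continuously to $|g|\le1$ (Lemma~\ref{lem:cell}). For $\varphi\in\Lip$ let
\begin{equation}\label{eq:J}
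\En(\varphi)=\int_\K s(\nabla\varphi)\,p^{1-1/d}\,d\vol,\qquad J_h(\varphi)=\En(\varphi)+\ip\varphi h,
\end{equation}
where $\nabla$ is the gradient along $\K$.

\begin{theorem}\label{thm:dist}
Let $N/M\to\kappa\in[1,\infty]$. Almost surely, for every $\lambda<\infty$ and uniformly over all $\lambda r$-corruptions,
\[
W_\Delta(\mu_t,\mu_v)=r\Big(\max_{\varphi\in\Lip}J_h(\varphi)+o(1)\Big).
\]
\end{theorem}

All proofs are in Appendix~\ref{app}. The term $\ip\varphi h$ is the population objective in \eqref{eq:kr}, and $\En$ is the contribution of the sampling noise. The next result shows that $\En$ removes the degeneracy of the population problem. Let $b_d$ be the radius of the Euclidean ball of volume one in $\R^d$, and put $\sigma=(1-1/d)\,b_d$.

\begin{theorem}\label{thm:shape}
For all $d\ge3$ and $\kappa\in[1,\infty]$:
\begin{enumerate}
\item[(a)] the function $s(g)+\frac\sigma2|g|^2$ is concave on the unit ball;
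\item[(b)] with a universal constant $C$,
\[
\sup_{|g|\le1}\Big|\frac{s(g)}{b_d}-\sqrt{1-|g|^2}\Big|\le C\,\frac{\log d}{d}.
\]
\end{enumerate}
\end{theorem}

The proof views one operation in two ways. Translate a uniform training sample in a cube by a vector $rj$. In law, this is a corruption confined to a thin layer at the boundary. Theorem~\ref{thm:dist} then identifies the limiting cost as the Legendre transform of $-s$ at $j$. But the translation also moves every transport edge by the same vector, so the second differences of the cost in $j$ are bounded by the mean inverse edge length. Smoothness of the Legendre transform gives strong concavity of $s$.

Part (b) makes the problem nearly explicit in high dimension. For one class with convex support and a charge on that support, the integrand $b_d\sqrt{1-|g|^2}$ has the formal Euler--Lagrange equation
\[
-\operatorname{div}\Big(b_d\,p^{1-1/d}\,\frac{\nabla\varphi}{\sqrt{1-|\nabla\varphi|^2}}\Big)=h .
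\]
This is a weighted form of the electrostatic equation of \citet{bi}. Inserted points act as positive charges and deleted points as negative charges.

\section{Limiting Values of Individual Datapoints}

\subsection{Convergence of the Calibrated Gradients}

Let $(\alpha_i)_{i\le N}$ and $(\beta_j)_{j\le M}$ be optimal dual variables for the cost $\C$. The \emph{calibrated gradient} of $z_i$ is
\[
G_i=\alpha_i-\frac1{N-1}\sum_{k\ne i}\alpha_k .
\]
\Lava{} assigns the value $-G_i$ to $z_i$, so points with large $G_i$ are discarded first.

By Theorem~\ref{thm:shape}(a), two maximizers of $J_h$ differ by a constant on each class support. Let $\Phi_h:\K\to\R$ be the restriction of any maximizer, with its $\rho$-mean on each class subtracted.

\begin{theorem}\label{thm:values}
Let $N/M\to\kappa\in[1,\infty]$. Almost surely, for every $\lambda<\infty$, the following holds uniformly over all $\lambda r$-corruptions, all optimal dual solutions and all $i$. There are numbers $a_1,\dots,a_V$, not depending on $i$, such that
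\begin{align}
G_i&=a_{y_i}+\Phi_h(z_i)+o(1)&&\text{if }z_i\in\K,\label{eq:on}\\
G_i&=\min_{z=(x,y)\in\K}\big\{a_y+\Phi_h(z)+\Delta(z_i,z)\big\}+o(1)&&\text{for every }z_i.\label{eq:off}
\end{align}
If $V=1$, one can take $a_1=0$. The same holds for the entropy-regularized dual variables when the regularization satisfies $\varepsilon\log M=o(r)$.
\end{theorem}

The dual solution may be far from unique, but within a class the choice has no effect on the limiting values of clean points. A point off the support is scored by its distance to the support together with the level of $\Phi_h$ nearby. The constants $a_y$ can depend on the sample and on the dual solution. For example, $J_0$ does not determine them.

\subsection{Sensitivity of the Values to Corruption}

From here on, constants $c,C>0$ depend on the data model but not on $\kappa$, $\lambda$ or $\delta$.

\begin{theorem}\label{thm:stable}
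We have $\Phi_0=0$. If $\|h-h'\|\le\lambda$, then
\[
\|\Phi_h-\Phi_{h'}\|_\infty\le C\lambda^{1/(d-1)},\qquad
\rho\big\{|\Phi_h-\Phi_{h'}|\ge t\big\}\le C(\lambda/t)^{d/(d-2)}\quad(t>0).
\]
The first bound is sharp. If $z\in\K$ has label $y$, $\lambda\le1$, and $h=\lambda(\delta_z-\rho(\cdot|y))$, then $\Phi_h(z)\ge c\lambda^{1/(d-1)}$.
\end{theorem}

Thus, for $\eta$ of order at most $r$, an $\eta$-corruption spreads the values within a clean class by at most $C(\eta M^{1/d})^{1/(d-1)}+o(1)$. Filling the training set with copies of one legitimate point attains this order. It lowers the value of the copies and also that of their clean neighbors.

\section{Detecting Bad Data}\label{sec:detect}

We now turn to the main use of \Lava. Take one class and $D>d$. A corruption has \emph{margin} $\delta$ if every inserted point is at distance at least $\delta$ from $\K$. It is \emph{detected} if, for every optimal dual solution, each inserted point has a strictly larger $G_i$ than each retained point. The \emph{tolerance} $\eta^*(\delta)$ is the largest $\eta\in\{0,1/N,\dots,1\}$ such that all $\eta$-corruptions with margin $\delta$ are detected. In this section $N=N(M)\ge M$ is arbitrary, and $\delta_0>0$ depends only on the data model.

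\textbf{The distance cost.}

\begin{theorem}\label{thm:detect}
For each $\delta\in(0,\delta_0]$, almost surely, for all large $M$,
\[
c\,\delta^{d-1}M^{-1/d}\ \le\ \eta^*(\delta)\ \le\ C\,\delta^{d-1}M^{-1/d}.
\]
Moreover, there is a $C\delta^{d-1}M^{-1/d}$-corruption with margin $\delta$ in which half of the inserted points receive a higher value than all but a $C\delta^d$ fraction of the retained points.
\end{theorem}

The attack deletes the training points nearest to one location, which creates a well in $\Phi_h$. It places half of its bad points beside the well and scatters the others. Targeted deletion is needed only for this strong conclusion. Detection also fails at the same order for an attack that never looks at the samples (Appendix~\ref{app:detect}).

In particular, at any fixed corrupted fraction, detection can be defeated once the validation set is large enough. This is a property of the ranking, since a nearest-neighbor test would find the same bad points.

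\textbf{The squared cost.} Let $\eta_2^*(\delta)$ be the tolerance when the cost is $|x-x'|^2$.

\begin{theorem}\label{thm:square}
For each $\delta\in(0,\delta_0]$, almost surely, $c\,\delta^d\le\eta^*_2(\delta)\le C\,\delta^d$ for all large $M$.
\end{theorem}

Squaring the cost therefore multiplies the tolerance by a factor of order $\delta M^{1/d}$. This is the ratio of the margin to the spacing of the validation points.

\textbf{Several classes.} The positive half of Theorem~\ref{thm:detect} holds for rankings within a class. If $\eta\le c\delta^{d-1}r$ and $M$ is large, an inserted point $(x,y)$ has a larger $G_i$ than all retained points with label $y$, provided that $\dist(x,\K_{y'})\ge\dist(\K_y,\K_{y'})+\delta$ for every $y'$.

\section{Related Work}

\Lava{} has been extended to batches \citep{sava}, time series \citep{timelava} and complementary labels \citep{cava}. \citet{sava} also correct the relation between exact and entropic dual variables stated by \citet{lava}; we do not use that relation. We know of no earlier limit theorem or sharp corruption threshold for these values. For the quadratic cost, potentials are stable under perturbation \citep{dm}, and their empirical versions satisfy fast rates and limit theorems \citep{gms}. Those results start from a unique population potential, which is what \eqref{eq:kr} lacks. \citet{stanczuk} argued, for generative models, that empirical and population $1$-Wasserstein problems behave very differently.

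For $h=0$ and a flat support, Theorem~\ref{thm:dist} concerns the classical constant of random matching \citep{tal,dy,bm}. \citet{bb} found a gap in the original treatment of nonuniform densities and introduced a boundary functional, of which $A_L(0)$ is a dual analogue. See \citet{hw} for recent work on boundary conditions. We claim no priority for this special case. Our subject is nonzero charge, the dependence of $s$ on the slope, and the potentials themselves. For the quadratic cost, the electrostatic description of matching is linear \citep{clps,ast}, and the fluctuations of the cost on the torus are now known \citep{fm,feng}.

The cell formula and the localization argument follow the pattern of stochastic homogenization \citep{dmm}. \citet{gkmp} homogenize transport on periodic graphs, where the fine structure lies in the medium; here it lies in the marginals. Our translation argument is in the spirit of the statistical tilt symmetry of disordered elastic systems. The truncation argument for Theorem~\ref{thm:stable} is the standard one for elliptic equations with measure data \citep{benilan}. Theorem~\ref{thm:shape}(b) uses the bound of \citet{tal} at slope zero.

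\section{Discussion and Outlook}

For the distance cost, the robustness of \Lava{} comes from sampling noise. The noise adds a strongly concave term of size $M^{-1/d}$ to a linear objective. That term determines the values, and its size determines how much corruption they survive.

Several questions remain. \textbf{(1)} Our results are asymptotic at fixed margin, so they describe the regime $M^{-1/d}\ll\delta$. They do not conflict with the gains from larger validation sets that \citet{lava} observed at moderate sizes. Finite-sample rates would locate the best validation size. \textbf{(2)} We use $M^{-1/2}=o(r)$ throughout, so $d\le2$ needs other ideas. \textbf{(3)} Entropic regularization of order $r$ or larger is not covered, and we expect it to increase the tolerance. \textbf{(4)} Rankings across classes, and the detection of pure label flips, depend on the constants $a_y$, which we do not determine.

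\appendix
\section{Assumptions and Complete Proofs}\label{app}

\subsection{Notation}

Put $w=p^{1-1/d}$ and $\xi_M=(\rho_N-\mu_v)/r$. By Kantorovich--Rubinstein duality,
\begin{equation}\label{eq:scaled}
W_\Delta(\mu_t,\mu_v)/r=\max_{f\in\Lip}\ip f{\xi_M+h}.
\end{equation}
Constants do not affect this objective or $J_h$, so we may restrict to the compact set $\Lip_0=\{f\in\Lip:\ip f\rho=0\}$. If measures of bounded total variation converge weakly, their integrals converge uniformly on $\Lip_0$. We often use that the pointwise median of three $1$-Lipschitz functions is $1$-Lipschitz.

\subsection{Assumptions and Quoted Results}\label{app:assume}

Each $\K_y$ is the closure of a connected, relatively compact Lipschitz domain in a $d$-dimensional $C^2$ submanifold of $\R^D$. Spheres, balls and cubes are examples. The set $\X$ contains a neighborhood of each $\K_y$. The feature laws of the classes are distinct, so that $\Delta$ is a metric. The density $p$ is measurable and bounded above and below on $\K$.

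We use three standard consequences.
\begin{enumerate}
\item[(G1)] Any ball of radius $t$ meets $\K_y$ in volume at most $Ct^d$. If its center lies in $\K_y$ and $t$ is bounded, the volume is at least $ct^d$.
\item[(G2)] If $m$ is the mean or a median of a Lipschitz function $u$ on $\K_y$, then $\|u-m\|_{2d/(d-2)}\le C\|\nabla u\|_2$.
\item[(G3)] If $D>d$, $\delta$ is small and $n$ is a unit normal at $x\in\K_y$, then $\dist(x+\delta n,\K_y)=\delta$. We call $x+\delta n$ a \emph{lift} of $x$.
\end{enumerate}

Only Theorem~\ref{thm:shape}(b) uses the following result of \citet{tal}. There is a universal $C$ such that, for $d\ge3$ and two independent uniform $n$-samples in $[0,1]^d$ with empirical measures $\nu_n,\nu_n'$, almost surely
\begin{equation}\label{eq:tal}
\limsup_n\, n^{1/d}\,W(\nu_n,\nu_n')\le b_d\,(1+C\log d/d).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:dist}}

We begin with the usual dyadic bound \citep{dudley}.

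\begin{lemma}\label{lem:noise}
Let $A$ be a cube of side $\ell$ in $\R^d$, or let $A=\K$ and $\ell=1$. Let $\omega$ be a measure of mass $m$ on $A$. Let $P$ be a point process with $\E P(B)=t\omega(B)$ and $\operatorname{Var}P(B)\le t\omega(B)$ for all $B$. Then
\[
\E\sup\big\{|\ip u{P/t-\omega}|:\ u\text{ is $1$-Lipschitz},\ |u|\le\ell\big\}\le C\ell\,m^{1-1/d}\,t^{-1/d}.
\]
\end{lemma}

\begin{proof}
If $tm\le1$, the bound $2\ell m$ suffices. Otherwise take nested partitions of $A$, the $k$th having at most $C2^{kd}$ cells of diameter at most $C\ell2^{-k}$. By Cauchy--Schwarz, the sum of $\E|P(B)/t-\omega(B)|$ over the cells at level $k$ is at most $C2^{kd/2}(m/t)^{1/2}$. Approximate $u$ by a constant on each cell and telescope up to level $n$. Since $d\ge3$, this gives the bound
\[
C\ell\big(2^{n(d/2-1)}(m/t)^{1/2}+2^{-n}m\big).
\]
Choose $2^n$ within a factor two of $(tm)^{1/d}$.
\end{proof}

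The lemma applies to Poisson processes, to independent samples, and to their restrictions to fixed sets.

\begin{lemma}\label{lem:cell}
The limit \eqref{eq:cell} exists. The function $s$ is radial and concave, satisfies $0\le s\le s(0)\le C_d$, and extends continuously to the closed unit ball. Its value for any $\kappa$ is at most its value for $\kappa=1$.
\end{lemma}

\begin{proof}
The zero function is admissible, and every admissible function is $2$-Lipschitz and bounded by $L$. Lemma~\ref{lem:noise} gives $0\le A_L\le C_dL^d$.

A sum of admissible functions for disjoint subcubes is admissible, because the constraint $|\nabla u+g|\le1$ is local. Filling a large cube with cubes of side $L$ gives $\liminf_{L'}A_{L'}(g)/L'^d\ge A_L(g)/L^d$, so the limit exists. Filling it with rotated cubes gives $s(g)\ge s(Rg)$ for every rotation $R$, so $s$ is radial. Convex combinations of admissible functions show that $s$ is concave. A bounded radial concave function is nonincreasing in $|g|$ and extends continuously to the boundary.

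Finally, keep each point of $P$ with probability $1/\kappa$. The result is a Poisson process of intensity one with conditional mean $\kappa^{-1}P$. Jensen's inequality gives the last claim. For $\kappa=\infty$, use the unconditional mean.
\end{proof}

For a signed measure $\xi$ on a compact metric space and a $1$-Lipschitz function $\varphi$, let
\[
U(\xi;\varphi,\epsilon)=\sup\{\ip f\xi:\ f\text{ is $1$-Lipschitz},\ \|f-\varphi\|_\infty\le\epsilon\}.
\]
We say that random measures $\xi_n$ have \emph{local value $e$ at $\varphi$} if both $\limsup_n\E U(\xi_n;\varphi,\epsilon)$ and $\liminf_n\E U(\xi_n;\varphi,\epsilon)$ tend to $e$ as $\epsilon\downarrow0$. Our random measures have mean zero. We may therefore subtract any deterministic bounded function from $f$ in the objective without changing $\E U$.

Let $\zeta_L$ be $L^{1-d}$ times the image of $\zeta$ under $x\mapsto x/L$. By scaling, for a cube $q$ and $|g|<1$,
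\begin{equation}\label{eq:cellq}
\E\sup\{\ip u{\zeta_L}:u\text{ admissible for }q\text{ and }g\}\to|q|\,s(g).
\end{equation}

\begin{lemma}\label{lem:flat}
Let $\varphi$ be $1$-Lipschitz on a cube $Q$. The restrictions of $\zeta_L$ to $Q$ have local value $\int_Qs(\nabla\varphi)$ at $\varphi$.
\end{lemma}

\begin{proof}
\emph{Lower bound.} Fix $\epsilon>0$. By extension, mollification and scaling, choose a smooth $\psi$ with Lipschitz constant below one such that $\|\psi-\varphi\|_\infty<\epsilon/2$ and $\nabla\psi$ is as close to $\nabla\varphi$ in $L^1$ as we wish. Divide $Q$ into cubes $q$ of side $\ell$ on which $|\nabla\psi-g_q|\le\gamma$, where $g_q$ is the gradient at the center.

If $u_q$ is admissible for $q$ and $g_q$, then $f=(\psi+\sum_qu_q)/(1+\gamma)$ is $1$-Lipschitz on $Q$. It is within $\epsilon$ of $\varphi$ when $\gamma$ and $\ell$ are small. Optimizing each $u_q$ and using \eqref{eq:cellq},
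\[
\liminf_L\E U\ge(1+\gamma)^{-1}\sum_q|q|\,s(g_q).
\]
By uniform continuity of $s$, the right side can be made arbitrarily close to $\int_Qs(\nabla\varphi)$.

\emph{Upper bound.} Fix a small $\gamma>0$ and divide $Q$ into cubes of side $\ell$. Call $q$ good if there is an affine function $l_q$ with slope $g_q$, $|g_q|\le1$, such that
\[
\sup_q|\varphi-l_q|\le\gamma^2\ell,\qquad\int_q|\nabla\varphi-g_q|\le\gamma|q|.
\]
By the theorems of Rademacher and Lebesgue, almost every point lies in a good cube for all small $\ell$. Fix $\ell$ so that the other cubes have total volume at most $\gamma$, and take $\epsilon\le\gamma^2\ell$. By Lemma~\ref{lem:noise}, applied to $f-\varphi$, each of those cubes contributes at most $C|q|$ to $\E U$.

On a good cube put $u=(1-\gamma)(f-l_q)$, so that $|u|\le2\gamma^2\ell$. Let $\tilde u$ be the median of $u$ and $\pm\gamma\dist(\cdot,\partial q)$, extended by zero outside $q$. On $q$, the function $\tilde u+(1-\gamma)l_q$ is a median of three $1$-Lipschitz functions. Hence $\tilde u$ is admissible for $q$ and $(1-\gamma)g_q$.

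The difference $u-\tilde u$ is $4$-Lipschitz on $q$ and bounded by $\ell$. It vanishes at distance more than $2\gamma\ell$ from $\partial q$, so it is supported on a fixed layer of volume at most $C\gamma|q|$. By Lemma~\ref{lem:noise} it contributes at most $C\gamma^{1-1/d}|q|$. Therefore
\[
\limsup_L\E U\le(1-\gamma)^{-1}\sum_{q\text{ good}}|q|\,s\big((1-\gamma)g_q\big)+C_Q\,\gamma^{1-1/d}.
\]
Let $\gamma\to0$.
\end{proof}

\begin{lemma}\label{lem:local}
Along any sequence with $N/M\to\kappa$, the measures $\xi_M$ have local value $\En(\varphi)$ at every $\varphi\in\Lip$.
\end{lemma}

\begin{proof}
\emph{Decomposition.} Fix $\gamma>0$. There are finitely many disjoint compact sets $B_k\subset\K$, cubes $Q_k$, $(1+\gamma)$-bi-Lipschitz $C^1$ bijections $T_k:Q_k\to B_k$, and numbers $p_k>0$ with two properties:
\begin{itemize}
\item the remainder $B_0=\K\setminus\bigcup_kB_k$ has $\rho(B_0)\le\gamma$;
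\item the pullback $\omega_k$ of $\rho|_{B_k}$ differs from $p_k\,dx$ by at most $\gamma p_k|Q_k|$ in total variation.
\end{itemize}
To obtain them, cover $\K$ up to a null set by disjoint small charts given by projection onto tangent planes, and take a fine grid in each chart. By Lebesgue differentiation, the cubes on which the density is nearly constant in $L^1$ carry almost all the mass. Keep those cubes and shrink them slightly.

Put $\varphi_k=\varphi\circ T_k/(1+\gamma)$, which is $1$-Lipschitz. The maps $T_k$ change volumes and gradient norms by factors $1+O(\gamma)$. Since $s$ is radial and uniformly continuous,
\begin{equation}\label{eq:riemann}
e_\gamma:=\sum_kp_k^{1-1/d}\int_{Q_k}s(\nabla\varphi_k)\to\En(\varphi)\qquad(\gamma\to0).
\end{equation}

\emph{Coupling.} By adding or deleting points, turn the two samples into Poisson processes with intensities $N\rho$ and $M\rho$. This changes $\xi_M$ by $O(M^{-1/2}/r)=o(1)$ in expected total variation.

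Poisson processes with intensities $t\omega$ and $t\omega'$ can be built from a common process with intensity $t(\omega\wedge\omega')$ and two remainders. Lemma~\ref{lem:noise} controls the centered remainders. On $Q_k$, use $(t,\omega,\omega')=(M,\omega_k,p_k\,dx)$ for the validation points. If $\kappa<\infty$, use $(N,\omega_k,(\kappa M/N)p_k\,dx)$ for the training points. If $\kappa=\infty$, the centered training term is $O((M/N)^{1/d})=o(1)$ by Lemma~\ref{lem:noise}, and we drop it.

This replaces the pullback of $\xi_M$ on $Q_k$ by $p_k^{1-1/d}\zeta_{L_k}$, where $L_k=(Mp_k)^{1/d}$. The expected error, uniformly over $2$-Lipschitz functions bounded by the side of $Q_k$, is at most $C(\gamma p_k)^{1-1/d}|Q_k|+o(1)$. These errors sum to at most $C\gamma^{1-1/d}+o(1)$. By Lemma~\ref{lem:noise}, the set $B_0$ also contributes at most $C\gamma^{1-1/d}$, uniformly over $2$-Lipschitz functions bounded by one.

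\emph{Upper bound.} If $f\in\Lip$ is within $\epsilon$ of $\varphi$, then $f\circ T_k/(1+\gamma)$ is $1$-Lipschitz and within $\epsilon$ of $\varphi_k$. Lemma~\ref{lem:flat} gives
\[
\lim_{\epsilon\downarrow0}\limsup_M\E U\le(1+\gamma)e_\gamma+C\gamma^{1-1/d}.
\]

\emph{Lower bound.} Put $\psi=\varphi/(1+\gamma)^2$. Let $f_k$ be $1$-Lipschitz on $Q_k$ and within $\epsilon'$ of $\varphi_k$. Define $f=f_k\circ T_k^{-1}/(1+\gamma)$ on $B_k$. This function is $1$-Lipschitz on each $B_k$ and within $\epsilon'$ of $\psi$. The sets $B_k$ are at positive distances from each other, and $\psi$ has Lipschitz constant below one. So $f$ is $1$-Lipschitz on their union when $\epsilon'$ is small.

Extend $f$ to a member of $\Lip$ and take its median with $\psi\pm\epsilon'$. For fixed $\epsilon$ and small $\gamma,\epsilon'$, the result is within $\epsilon$ of $\varphi$. Optimizing the $f_k$ gives
\[
\liminf_M\E U\ge e_\gamma/(1+\gamma)-C\gamma^{1-1/d}.
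\]
Now use \eqref{eq:riemann}.
\end{proof}

McDiarmid's inequality gives
\[
\Pr\big(|U(\xi_M;\varphi,\epsilon)-\E U(\xi_M;\varphi,\epsilon)|>t\big)\le2\exp(-ct^2M^{1-2/d}),
\]
which is summable in $M$. Hence there is an event of probability one on which $U-\E U\to0$ for all rational $\epsilon$ and all $\varphi$ in a countable dense subset of $\Lip$. We may also require that $\rho_N\to\rho$ and $\mu_v\to\rho$ weakly. This event does not depend on $\kappa$, and we work on it from now on.

\begin{lemma}\label{lem:max}
Consider a subsequence with $N/M\to\kappa$, and measures $h_M\to h$ weakly, of total mass zero and bounded norm. Then $\max_{\Lip}\ip f{\xi_M+h_M}\to\max_\Lip J_h$. If $F_M\in\Lip_0$ attains the first maximum up to $o(1)$, every limit point of $(F_M)$ maximizes $J_h$.
\end{lemma}

\begin{proof}
Each ball around $\varphi\in\Lip$ contains a ball of the countable family, chosen so that it contains a smaller ball around $\varphi$. Lemma~\ref{lem:local} therefore gives two facts:
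\begin{itemize}
\item if $f_M\to\varphi$ in $\Lip$, then $\limsup\ip{f_M}{\xi_M}\le\En(\varphi)$;
\item for each $\psi\in\Lip$ there are $f_M\to\psi$ with $\liminf\ip{f_M}{\xi_M}\ge\En(\psi)$.
\end{itemize}
Let $v_M$ be the first maximum. Along a further subsequence on which $F_M\to\varphi$,
\[
\sup_\Lip J_h\le\liminf v_M\le\limsup v_M\le J_h(\varphi).
\]
Compactness of $\Lip_0$ finishes the proof.
\end{proof}

Every sequence of $\lambda r$-corruptions has a subsequence whose charges $h_M$ converge weakly to some $h$. Along it, $\max J_{h_M}\to\max J_h$. Theorem~\ref{thm:dist} follows from \eqref{eq:scaled} and Lemma~\ref{lem:max}. \qed

\subsection{Proof of Theorem~\ref{thm:shape}}

\textbf{Translating a sample.} Take $V=1$, $\K=[0,1]^d$, $\X=[-1,2]^d$ and $p=1$, with $N/M\to\kappa$. Let $X_i$ be the training points and $Y_k$ the validation points. For $j\in\R^d$ define
\[
\Psi_M(j)=\frac1r\,W\Big(\frac1N\sum_i\delta_{X_i+rj},\ \mu_v\Big),\qquad
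\Psi(j)=\max_{|g|\le1}\{s(g)+j\cdot g\}.
\]
We claim that $\Psi_M(j)\to\Psi(j)$ in probability.

The points $X_i'=X_i+rj\bmod1$ form a uniform sample, and $X_i'\ne X_i+rj$ with probability $O(r)$. Put
\[
h_M=\frac1{rN}\sum_i(\delta_{X_i+rj}-\delta_{X_i'}).
\]
Then $\E\|h_M\|=O(1)$. For $\varphi\in\Lip_0$, the variance of $\ip\varphi{h_M}$ is $O(1/(rN))=o(1)$, and its mean is
\[
\frac1r\int_\K\big(\varphi(x+rj)-\varphi(x)\big)\,dx\to\int_\K j\cdot\nabla\varphi=:\ip\varphi h .
\]
By the divergence theorem, $h$ is a finite measure on $\partial\K$. A finite net of $\Lip_0$ shows that $\sup_{\Lip_0}|\ip\varphi{h_M-h}|\to0$ in probability. Lemma~\ref{lem:max}, applied to the sample $(X_i')$, gives
\[
\Psi_M(j)\to\max_{\varphi\in\Lip}\int_\K\big(s(\nabla\varphi)+j\cdot\nabla\varphi\big).
\]
The integrand is at most $\Psi(j)$, with equality for a suitable linear $\varphi$. This proves the claim. Since $s$ is concave and continuous on the closed ball, Legendre duality also gives
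\begin{equation}\label{eq:legendre}
s(g)=\inf_j\{\Psi(j)-j\cdot g\}.
\end{equation}

Write $b=b_d$ and $R_i=r^{-1}\min_k|X_i+rj-Y_k|$. A union bound gives $\Pr(R_i\le t)\le(t/b)^d$. Integrating,
\begin{equation}\label{eq:nn}
\E\frac1{R_i}\le\frac d{(d-1)b}=\frac1\sigma,\qquad\E(b-R_i)_+\le\frac b{d+1}.
\end{equation}
We will use the following consequence of Fatou's lemma. If $Z_M$ tends in probability to a constant and is bounded above by nonnegative variables of mean at most $m$, then that constant is at most $m$.

\textbf{Part (a).} For vectors $e\ne0$ and $v$,
\begin{equation}\label{eq:par}
|e+v|+|e-v|\le2\sqrt{|e|^2+|v|^2}\le2|e|+|v|^2/|e|.
\end{equation}
Take an optimal plan for $\Psi_M(j)$, and use the same weights for the translations $j\pm v$. Each rescaled edge $e=(X_i+rj-Y_k)/r$ has length at least $R_i$. Therefore
\[
\Psi_M(j+v)+\Psi_M(j-v)-2\Psi_M(j)\le\frac{|v|^2}N\sum_i\frac1{R_i}.
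\]
By \eqref{eq:nn}, $\Psi(j+v)+\Psi(j-v)-2\Psi(j)\le|v|^2/\sigma$. So the continuous function $\Theta(j)=\Psi(j)-|j|^2/(2\sigma)$ is concave. Substituting $j=\sigma g+v$ in \eqref{eq:legendre} gives
\[
s(g)+\frac\sigma2|g|^2=\inf_v\Big\{\Theta(\sigma g+v)+\frac{|v|^2}{2\sigma}\Big\}.
\]
This is an infimum of concave functions of $g$, so it is concave.

\textbf{Part (b), upper bound.} Use an optimal plan for $\Psi_M(0)$ for the translations $\pm j$. Combine the first inequality in \eqref{eq:par} with
\[
\sqrt{|e|^2+|j|^2}\le\sqrt{b^2+|j|^2}+|e|-b+(b-|e|)_+ .
\]
Since $\Psi$ is even and $\Psi(0)=s(0)$, \eqref{eq:nn} gives
\[
\Psi(j)\le\sqrt{b^2+|j|^2}+s(0)-b+\frac b{d+1}.
\]
By Lemma~\ref{lem:cell} and \eqref{eq:tal}, $s(0)\le b(1+C\log d/d)$. Now \eqref{eq:legendre} yields $s(g)\le b\sqrt{1-|g|^2}+Cb\log d/d$.

\textbf{Part (b), lower bound.} For $|g|<1$ let
\[
u(x)=\inf\big\{|x-y|-g\cdot(x-y):\ y\in P'\text{ or }y\notin(0,L)^d\big\}.
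\]
This function is admissible, vanishes on $P'$, and is independent of $P$. Hence $A_L(g)\ge\int_{[0,L]^d}\E u(x)\,dx$.

The set $\{e:|e|-g\cdot e\le t\}$ is an ellipsoid. One semiaxis equals $t/(1-|g|^2)$, and the others equal $t/\sqrt{1-|g|^2}$. Its volume is $(t/b)^d(1-|g|^2)^{-(d+1)/2}$. When $x$ is far enough from the boundary, $\Pr(u(x)>t)$ is the exponential of minus this volume. Integrating over $t$ and letting $L\to\infty$,
\[
s(g)\ge b\,\Gamma(1+1/d)\,(1-|g|^2)^{(d+1)/(2d)}\ge b\sqrt{1-|g|^2}-Cb/d .
\]
The last step uses $\Gamma(1+1/d)\ge1-1/d$ and $\sqrt a\,(1-a^{1/(2d)})\le\sqrt a\,|\log a|/(2d)$ for $a\in(0,1]$. \qed

\subsection{Proof of Theorem~\ref{thm:values}}

\textbf{The limiting problem.} Let $\varphi$ maximize $J_h$ and let $\psi\in\Lip$. Apply Theorem~\ref{thm:shape}(a) to $(1-t)\varphi+t\psi$ and let $t\downarrow0$. This gives
\begin{equation}\label{eq:growth}
J_h(\varphi)-J_h(\psi)\ge\frac\sigma2\int_\K|\nabla(\varphi-\psi)|^2\,w .
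\end{equation}
Since each $\K_y$ is connected, $\Phi_h$ is well defined.

Uniform convergence in $\Lip$ implies weak convergence of gradients, so the concave functional $\En$ is upper semicontinuous. Consequently, if $h_n\to h$ weakly with bounded norm, limit points of maximizers of $J_{h_n}$ maximize $J_h$. Thus $\Phi_{h_n}\to\Phi_h$ uniformly.

\textbf{The dual variables.} Write $z_j'$ for the validation points and $\C_{ij}=\C(z_i,z_j')$. We use only three properties:
\begin{enumerate}
\item[(i)] $\alpha_i+\beta_j\le\C_{ij}$ for all $i,j$;
\item[(ii)] for each $i$, equality holds up to $o(r)$ for some $j$;
\item[(iii)] the dual objective is within $o(r)$ of the optimal transport cost.
\end{enumerate}
Exact solutions have these properties by complementary slackness. Entropic solutions satisfy $M^{-1}\sum_j e^{(\alpha_i+\beta_j-\C_{ij})/\varepsilon}=1$, so $\max_j(\alpha_i+\beta_j-\C_{ij})\in[0,\varepsilon\log M]$. Their linear dual objective equals the regularized cost, which is at least the unregularized cost. So they have the three properties after we subtract $\varepsilon\log M$ from every $\beta_j$.

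\textbf{Removing the empirical label cost.} Subtract $c_0W(\mu_t(\cdot|y_i),\mu_v(\cdot|y_i))$ from $\alpha_i$ and from row $i$ of $\C$. This preserves (i)--(iii) and changes $\alpha_i$ by $o(1)$, because both conditional measures converge to the clean one. The new cost equals $\Delta$ when the labels agree. When they differ, it equals $\Delta+o(1)$ and $\Delta$ is bounded below. It therefore lies between $(1-\theta)\Delta$ and $(1+\theta)\Delta$ for some $\theta\to0$.

Divide the new dual variables by $1+\theta$, and call the results $\bar\alpha_i,\bar\beta_j$. Define
\[
F(z)=\max_i\{\bar\alpha_i-\Delta(z_i,z)\}\in\Lip .
\]
Then $F(z_i)\ge\bar\alpha_i$, and $F(z_j')\le-\bar\beta_j$ by (i). By (iii) and the bound $W_\Delta(\mu_t,\mu_v)=O(r)$,
\[
\ip F{\mu_t-\mu_v}\ge\frac{1-\theta}{1+\theta}\,W_\Delta(\mu_t,\mu_v)-o(r)=W_\Delta(\mu_t,\mu_v)-o(r).
\]
For the index $j$ given by (ii),
\[
F(z_i)\ge\bar\alpha_i\ge F(z_j')+\Delta(z_i,z_j')-o(1)\ge F(z_i)-o(1).
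\]
Since $z_j'\in\K$, this shows that
\begin{equation}\label{eq:ext}
\bar\alpha_i=F(z_i)+o(1)=\min_{z\in\K}\{F(z)+\Delta(z_i,z)\}+o(1).
\end{equation}

Shift the dual variables by opposite constants so that $F\in\Lip_0$. Then $F$ is bounded and $\ip F{\mu_t}\to0$. Since $G_i=\frac N{N-1}(\alpha_i-N^{-1}\sum_k\alpha_k)$, we obtain $G_i=F(z_i)+o(1)$.

\textbf{Conclusion.} Let $a_y$ be the $\rho$-mean of $F$ on class $y$. Take any sequence of corruptions and dual solutions, and pass to a subsequence on which $h_M\to h$ and $F\to\varphi$. By Lemma~\ref{lem:max}, $\varphi$ maximizes $J_h$. Hence $F-a_y-\Phi_{h_M}\to0$ uniformly on each class support. Since every subsequence has such a further subsequence, the convergence is uniform over corruptions and dual solutions. Together with \eqref{eq:ext}, this proves \eqref{eq:on} and \eqref{eq:off}. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

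Constants maximize $J_0$ because $s\le s(0)$, so $\Phi_0=0$.

\textbf{Upper bounds.} Let $\varphi,\varphi'$ maximize $J_h,J_{h'}$, and put $u=\varphi-\varphi'$. Fix a class $y$ and a median $m$ of $u$ on its support. For $t>0$, define $T=\min\{(u-m)_+,t\}$ on all of $\Z$. The functions
\[
\varphi-T=\operatorname{median}(\varphi-t,\ \varphi'+m,\ \varphi),\qquad
\varphi'+T=\operatorname{median}(\varphi',\ \varphi-m,\ \varphi'+t)
\]
belong to $\Lip$. Their gradients are those of $\varphi$ and $\varphi'$, exchanged on $\{0<u-m<t\}$ and unchanged almost everywhere else. Hence
\[
\En(\varphi-T)+\En(\varphi'+T)=\En(\varphi)+\En(\varphi').
\]
Adding the two corresponding instances of \eqref{eq:growth} gives
\[
\sigma\int_\K|\nabla T|^2\,w\le\ip T{h-h'}\le\lambda t .
\]
Zero is a median of $T$ on the support of class $y$. By (G2), on that support,
\begin{equation}\label{eq:weak}
\vol\{u\ge m+t\}\le C(\lambda/t)^{d/(d-2)}.
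\end{equation}

Let $H$ be the maximum of $u-m$ there. Since $u$ is $2$-Lipschitz, $u\ge m+H/2$ on a ball of radius $H/4$. By (G1) and \eqref{eq:weak}, $H^d\le C(\lambda/H)^{d/(d-2)}$, that is, $H^{d-1}\le C\lambda$. Exchanging $h$ and $h'$ gives the same estimates for $m-u$. This proves the uniform bound.

Integrating the tail bounds shows that the class mean of $u$ is within $C\lambda$ of $m$. For $t\ge2C\lambda$, the stated tail bound now follows from \eqref{eq:weak} and its counterpart. For smaller $t$ it holds after increasing the constant.

\textbf{Sharpness.} If $\psi\in\Lip$ vanishes outside a ball of radius $t$, then $\En(\psi)\ge\En(0)-Ct^d$. Also $\En(\varphi)\le\En(0)$. So every maximizer $\varphi$ of $J_h$ satisfies
\begin{equation}\label{eq:cone}
\ip\varphi h\ge\ip\psi h-Ct^d .
\end{equation}
For the charge in the theorem, take $\psi=(t-\Delta(\cdot,z))_+$. Then
\[
\lambda\Phi_h(z)\ge\lambda t(1-Ct^d)-Ct^d .
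\]
With $t=c\lambda^{1/(d-1)}$ and $c$ small, the right side is at least $\lambda t/2$. \qed

\subsection{Proof of Theorem~\ref{thm:detect}}\label{app:detect}

Neither the constants nor the event of probability one depend on $\kappa$. It therefore suffices to argue along subsequences on which $N/M$ and the charges converge.

\textbf{Detection below the threshold.} Let $\lambda=c\delta^{d-1}$, with $c$ so small that Theorem~\ref{thm:stable} gives $\|\Phi_h\|_\infty\le\delta/5$ whenever $\|h\|\le\lambda$. By Theorem~\ref{thm:values}, retained points have $G_i\le\delta/5+o(1)$, and inserted points have $G_i\ge4\delta/5-o(1)$. Since $rN\to\infty$, rounding $\eta$ to a multiple of $1/N$ does not affect the order.

For the statement about several classes, the Lipschitz property of $F$ gives
\[
a_{y'}\ge a_y-c_0W\big(\rho(\cdot|y),\rho(\cdot|y')\big)-\dist(\K_y,\K_{y'})-2\delta/5-o(1).
\]
By \eqref{eq:off}, the inserted point has $G_i\ge a_y+2\delta/5-o(1)$. Retained points with label $y$ have $G_i\le a_y+\delta/5+o(1)$.

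\textbf{The attack.} Put $t=8\delta$ and $\lambda=C_1\delta^{d-1}$. Choose $C_1$ large and $\delta_0$ small, so that the terms $Ct^d$ below are at most $\min\{\lambda t/8,\,1/8\}$. Fix $x\in\K$ and a lift $z$ of $x$.

Delete the $2\lfloor\lambda rN/2\rfloor$ training points nearest to $x$. Replace half of them by copies of $z$. Replace the other half by lifts of points whose empirical measure tends to $\rho$. The deleted points concentrate at $x$, so every limiting charge has the form
\[
h=\lambda\big(\tfrac12\delta_z+\tfrac12q-\delta_x\big),\qquad W(q,\rho)\le\delta .
\]
For $\psi=-(t-|\cdot-x|)_+$, we have $\psi(z)=\delta-t$ and $\ip\psi q\ge-Ct^{d+1}-\delta$. Thus $\ip\psi h\ge\lambda t(1/2-Ct^d)$. By \eqref{eq:cone}, a maximizer $\varphi\in\Lip_0$ satisfies $\ip\varphi h\ge\lambda t/4=2\lambda\delta$.

On the other hand, $\varphi(z)\le\varphi(x)+\delta$ and $\ip\varphi q\le\delta$. Hence $\ip\varphi h\le\lambda(\delta-\varphi(x)/2)$, and so $\Phi_h(x)\le-2\delta$.

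By \eqref{eq:off}, the copies of $z$ have $G_i\le-\delta+o(1)$. By \eqref{eq:on} and Theorem~\ref{thm:stable}, the fraction of retained points with $G_i\le-\delta/2$ is at most
\[
\rho\{\Phi_h\le-\delta/4\}+o(1)\le C(\lambda/\delta)^{d/(d-2)}+o(1)\le C'\delta^d .
\]
This proves the second claim and the upper bound on $\eta^*$. \qed

\textbf{An attack that ignores the samples.} Replace the first $\lfloor\lambda rN\rfloor$ points by copies of $z$. Replace a bounded number of further points by lifts of a $\delta$-net of $\K$. Almost surely the charge tends to $h=\lambda(\delta_z-\rho)$. With $\psi=(t-|\cdot-z|)_+$, \eqref{eq:cone} gives $\varphi(z)\ge3t/4$, so $\Phi_h(x)\ge5\delta$. But $\min\Phi_h\le0$, and some lifted net point is within $2\delta$ of a minimizer. That inserted point has $G_i\le2\delta+o(1)$, which is below the scores of the retained points near $x$.

\subsection{Proof of Theorem~\ref{thm:square}}

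\textbf{Passing to a limit.} Fix $\eta$, and take any sequence of $\eta$-corruptions and optimal dual solutions. Define
\[
f_M(x)=\min_j\{|x-z_j'|^2-\beta_j\},\qquad g_M(y)=\min_{x\in\X}\{|x-y|^2-f_M(x)\}.
\]
Here $x$ and $y$ both denote features. Complementary slackness gives $f_M(z_i)=\alpha_i$. The pair $(f_M,g_M)$ is dual optimal and uniformly Lipschitz, and $f_M(x)=\min_{y\in\K}\{|x-y|^2-g_M(y)\}$.

Normalize $f_M$ at one point and pass to a subsequence. The potentials converge uniformly to $(f,g)$, and optimal plans converge to a coupling $\pi$ of some $\mu$ with $\rho$, where $\|\mu-\rho\|\le\eta$. The formula $f(x)=\min_{y\in\K}\{|x-y|^2-g(y)\}$ persists. Call a minimizer $y$ a \emph{partner} of $x$. The plan $\pi$ is concentrated on pairs $(x,y)$ in which $y$ is a partner of $x$.

Since $f(y)\le-g(y)$ on $\K$, every partner $y$ of $x$ satisfies
\begin{align}
f(x)&\ge f(y)+|x-y|^2,\label{eq:q1}\\
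f(x')&\le f(x)+2|x-y|\,|x-x'|+|x-x'|^2\qquad(x'\in\X).\label{eq:q2}
\end{align}
Shift the potentials so that $\min_\K f=0$, and put $H=\max_\K f$. For $x\in\K$, these inequalities give $|x-y|\le\sqrt H$. They also give $|\nabla f(x)|\le2|x-y|$ wherever the tangential gradient exists.

\textbf{Detection.} Let $T$ be $f$ clipped to $[0,H]$. By \eqref{eq:q1}, $T(x)-T(y)\ge0$ on the support of $\pi$, and $T(x)-T(y)\ge|x-y|^2$ there if $x\in\K$. Also
\[
\int\big(T(x)-T(y)\big)\,d\pi=\ip T{\mu-\rho}\le\eta H .
\]
Hence $\int|\nabla f|^2\,d(\mu\wedge\rho)\le4\eta H$. The rest of $\rho$ has mass at most $\eta$, and $|\nabla f|^2\le4H$. So $\int|\nabla f|^2\,d\rho\le8\eta H$.

At some point of $\K$, the function $f$ differs from its mean by at least $H/2$. By \eqref{eq:q2}, it differs by at least $H/4$ on the part of $\K$ within distance $\sqrt H/10$ of that point. Now (G1) and (G2) give $H^2H^{(d-2)/2}\le C\eta H$, that is, $H\le C\eta^{2/d}$.

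By \eqref{eq:q1}, $f\ge\delta^2$ at distance at least $\delta$ from $\K$. If $\eta\le c\delta^d$, then $H\le\delta^2/2$, and uniform convergence gives detection for large $M$ along the subsequence. The sequence of corruptions was arbitrary, so the lower bound follows.

\textbf{Failure.} Let $\eta=C_1\delta^d\le1/2$. Replace the first $\lfloor\eta N\rfloor$ points as follows. A bounded number become lifts of a $\delta$-net of $\K$, and the rest become copies of a lift $z$ of some $x\in\K$. Then $\mu(\{z\})=\eta$. By (G1), $z$ has a partner at distance at least $R=c\eta^{1/d}$. By \eqref{eq:q1} and \eqref{eq:q2},
\[
R^2\le f(z)\le f(x)+2\delta\sqrt H+\delta^2\le(\sqrt H+\delta)^2 .
\]
Choose $C_1$ so that $R\ge4\delta$. Then $H\ge9\delta^2$.

By \eqref{eq:q1}, a minimizer of $f$ on $\K$ is its own partner. By \eqref{eq:q2}, a lifted net point within $2\delta$ of it has $f\le4\delta^2$. Almost surely the retained points become dense in $\K$, so some of them have $f_M\ge9\delta^2-o(1)$. The corruption is therefore not detected for large $M$. \qed

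\end{document}
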